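# NON-SPECIAL POSITION IS ATTAINABLE WITH A SAMPLE SIZE LINEAR IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A data set of size $n$ in $\mathbb{R}^d$ is in non-special position if, among any more than $n/2$ of its points, one is interior to their convex hull. Under this condition, Zuo (2004) showed that an affine equivariant projection median withstands any minority of outliers placed at a single site. His gain in breakdown point is about $d/(2n)$, so it matters only if the condition can hold with $n$ comparable to $d$. We ask how small $n$ can be. The published constructions known to us guarantee the condition only for $n$ exponential in $d$. We show that the answer is linear: the condition is impossible for $n\le 3d$ and attainable for every $n\ge 900(d+5)$. More generally, for each $\varepsilon>0$ there are sets of at most $C(\varepsilon)d$ points in general position in which no more than a fraction $\varepsilon$ are in convex position. This is a new lower bound for the high-dimensional Erdős–Szekeres problem. For normal samples, in contrast, the sample size needed is $d^{d/4}$ up to a factor exponential in $d$. If $\log n=o(d)$, Zuo's estimator at a normal sample equals the sample mean with probability tending to one.

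*Key words and phrases:* Breakdown point, convex position, Erdős–Szekeres problem, expander graph, high dimension, non-special position, projection median.

## 1. Introduction

The univariate median stays bounded as long as fewer than half of the observations are corrupted. This kind of resistance is measured by the *replacement breakdown point* (RBP) of Donoho and Huber (1983). For an estimator and a data set $X^n=\{X_1,\ldots,X_n\}$ in $\mathbb{R}^d$, the RBP is the smallest fraction of the points whose replacement can make the estimator unbounded. The median has RBP $\lfloor (n+1)/2\rfloor/n$. The standard affine equivariant multivariate location estimators reach at most $\lfloor (n-d+1)/2\rfloor/n$; see Lopuhaä and Rousseeuw (1991).

Zuo (2004) closed this gap in the model where all replaced points are put at one site. He used the outlyingness

$$O(x,X^n)=\sup_{\|u\|=1}\frac{|u'x-\mathrm{Med}(u'X^n)|}{\max_j|u'X_j-\mathrm{Med}(u'X^n)|}, \tag{1}$$

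with $0/0=0$, and took the average of the sample points of least outlyingness. We write $PM(X^n)$ for this member of his class of projection medians. His theorem states that fewer than $\lfloor (n+1)/2\rfloor$ such replacements cannot break down $PM$, provided that $X^n$ is in *non-special position*. This means that no $k>n/2$ points of $X^n$ all lie on the boundary of their own convex hull.

The hypothesis and the benefit pull in opposite directions. The hypothesis is justified by letting $n\to\infty$ with $d$ fixed. The benefit is about $d/(2n)$, and Zuo illustrates it with $n=5d$. Can a data set in high dimension be in non-special position at all when $n$ is a constant multiple of $d$? And how large must a random sample be before it is likely to be in non-special position? These questions do not seem to have been raised.

The first question belongs to the geometry of points in convex position, and it falls between the two ranges that have been studied there. Exact results for $n\le 2d+1$ give convex subsets with about $(n+d)/2$ points, always more than half. The construction of Károlyi and Valtr (2003) has far smaller convex subsets, but its bound is informative only when $n$ is exponential in $d$.

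We answer the first question affirmatively, and show that one half can be replaced by any positive fraction. The construction uses many clusters of bounded size, linked along the arcs of a sparse expanding graph. For the second question, a linear sample size suffices for a suitably chosen absolutely continuous population, whereas a normal population needs a superexponential one.

Section 2 reviews the geometric background and states the results on the smallest possible sample size. Section 3 treats random samples. The proofs are collected in the Appendix.

## 2. Data Sets in Non-special Position

### 2.1. Peripheral sets of points

Data sets may contain ties, and points are counted with multiplicity. Call a collection of points *peripheral* if none of them is interior to their convex hull. Equivalently, for each of its points there is a non-constant affine function that vanishes at that point and is non-negative on the collection. Every part of a peripheral collection is therefore peripheral. Put

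$$\kappa(X^n)=\max\{|S|: S\subseteq X^n \text{ is peripheral}\},\qquad \kappa_d(n)=\min_{X^n\text{ in }\mathbb{R}^d}\kappa(X^n).$$

Then $X^n$ is in non-special position exactly when $\kappa(X^n)\le n/2$. Clearly $\kappa$ is affine invariant and $\kappa_d(n)$ is non-decreasing in $n$.

A data set is in *general position* if any $d+1$ or fewer of its points are affinely independent. Its peripheral subsets are then its subsets in *convex position*, that is, the vertex sets of polytopes. Small perturbations do not increase $\kappa$ (Lemma A.1), so the minimum $\kappa_d(n)$ is attained in general position. The Erdős–Szekeres number $ES_d(k)$, which goes back to Erdős and Szekeres (1935), is thus the least $n$ with $\kappa_d(n)\ge k$.

Bisztriczky and Soltan (1994) and Bisztriczky and Harborth (1995) showed that $ES_d(k)=2k-d-1$ for $d+2\le k\le 3d/2+1$. The lower bound in this formula extends to

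$$\kappa_d(n)\le (n+d+1)/2\quad\text{for all } n; \tag{2}$$

see Lemma A.2. Inequality (2) never yields non-special position.

Károlyi and Valtr (2003) proved $\kappa_d(n)\le c_d(\log n)^{d-1}$ by repeatedly replacing each point with a close pair. Their recursion saves nothing during the first $d$ doublings, that is, while $n\le 2^d$. The recent advances of Pohoata and Zakharov (2022) and Shao (2026) are upper bounds on $ES_d(k)$ for fixed $d$ and large $k$.

Morris and Soltan (2000) conjectured that $ES_d(k)=4ES_d(k-d)-3$ beyond the range of the exact formula. At $k=2d+1$ this would give $4d$ points in non-special position. Such sets exist for $d\le 3$; see Scheucher (2021) for $d=3$. The general conjecture, however, was disproved by Pohoata and Zakharov (2022).

### 2.2. Data sets of linear size

A simple way to get below one half is to use (2) twice. Take $3(d+1)$ points for which (2) holds, and replace each by a tiny copy of the whole set. A peripheral subset meets at most two thirds of the clusters and contains at most two thirds of each. This takes $9(d+1)^2$ points. The quadratic size arises because each cluster is made to span $\mathbb{R}^d$.

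We use clusters whose size and dimension do not depend on $d$. The cluster at a point $x_i$ lies in the flat through $x_i$ and a few other points $x_j$, chosen according to a directed graph. Suppose a subset contains well over half of that cluster. Then a hyperplane that supports the subset and passes through $x_i$ must contain the whole flat, and so passes through those $x_j$ too. If the subset also contains well over half of the cluster at $x_j$, the argument repeats. In an expanding graph with many such clusters, the hyperplane is forced through $d+1$ affinely independent points, which is impossible. In this way the peripheral fraction is nearly halved, while the sample size grows by a factor free of $d$.

**Theorem 2.1.** *Let $d\ge1$.*

(i) *If $n\le 3d$, no data set of size $n$ in $\mathbb{R}^d$ is in non-special position.*

(ii) *If $n\ge 900(d+5)$, there is a non-empty open set of data sets of size $n$ in $\mathbb{R}^d$ that are in both general and non-special position.*

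Part (i) follows from Bisztriczky and Soltan (1994), and we include its short proof. Part (ii) is the new statement. Iterating the construction gives the following bound, which is uniform in the dimension.

**Theorem 2.2.** *For all $n\ge d\ge 1$,*

$$\kappa_d(n)\le 20\,n\,2^{-\frac12\sqrt{\log_2(n/d)}}. \tag{3}$$

*In particular, along any sequence of pairs $(n,d)$, $\kappa_d(n)/n\to0$ if and only if $n/d\to\infty$.*

**Remark 2.1.** At the data sets of Theorem 2.1(ii) with $n=900(d+5)$, Zuo's theorem applies, and the difference $\lfloor (n+1)/2\rfloor/n-\lfloor (n-d+1)/2\rfloor/n$ tends to $1/1800$ as $d\to\infty$. So his improvement for one-site contamination can stay bounded away from zero in high dimension. We have determined the order of the smallest sample size, but not its constant. In particular, we do not know whether $n=5d$ is possible for large $d$.

**Remark 2.2.** Taking $n=ES_d(k)\ge k$ in (3) gives

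$$ES_d(k)\ge \frac{k}{20}\,2^{\frac12\sqrt{\log_2(k/d)}}\qquad (k\ge d).$$

Thus for every $L$ there is a $C(L)$ such that $ES_d(k)\ge Lk$ whenever $k\ge C(L)d$, in all dimensions. When $k/d$ is a large constant and $d\to\infty$, the best earlier lower bound known to us is $2k-d-1$.

## 3. Random Samples

We now turn to independent observations from a population. Theorem 2.2 leaves enough room to absorb sampling fluctuations, so the linear order survives for some populations.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every $d$ there is an absolutely continuous distribution on $\mathbb{R}^d$ whose samples of any size $n\ge Cd$ are in non-special position with probability at least $1-e^{-n/8}$.*

Normal populations behave very differently. It is known that exponentially many random points can all be in convex position; see Bárány and Füredi (1988) for the ball and Chen, Freilich, Servedio and Sun (2017) for the normal distribution. A peripheral majority persists far longer than this.

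**Theorem 3.2.** *Let $X^n$ be a sample from a non-singular normal distribution on $\mathbb{R}^d$, and let $p$ be the probability that $X^n$ is in non-special position.*

(i) *If $n\le \frac18(d/120)^{d/4}$, then $p\le e^{-n/8}$.*

(ii) *If $n\ge (Cd)^{d/4}$, where $C$ is an absolute constant, then $p\ge 1-e^{-n/8}$.*

Non-special position is only a sufficient condition in Zuo's theorem. The last result shows that, for normal samples of moderate size in high dimension, the conclusion fails along with the condition.

**Theorem 3.3.** *Let $X^n$ be a sample from a non-singular normal distribution on $\mathbb{R}^d$, with $d\ge2$ and $n\ge3$, and let $PM$ be defined through* (1)*. With probability at least $1-2n^2(9/10)^{(d-1)/2}$, $PM(X^n)$ is the sample mean and $\mathrm{RBP}(PM,X^n)=1/n$.*

**Remark 3.1.** The probability in Theorem 3.3 tends to one if $\log n=o(d)$, and in particular if $n=5d$ and $d\to\infty$. A single replaced point occupies a single site, so this breakdown occurs within Zuo's contamination model.

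## Appendix. Proofs

**Lemma A.1.** *For every data set $\{x_1,\ldots,x_N\}$ in $\mathbb{R}^d$ there is a $\delta>0$ with the following property. If $\|y_i-x_i\|\le\delta$ for all $i$ in an index set $I$, and $\{y_i:i\in I\}$ is peripheral, then $\{x_i:i\in I\}$ is peripheral.*

**Proof.** Suppose $\{x_i:i\in I\}$ is not peripheral. Then there are $i\in I$ and $\rho_I>0$ such that $\max_{j\in I}u'(x_j-x_i)\ge\rho_I$ for all unit vectors $u$. If $\delta<\rho_I/2$, then $\max_{j\in I}u'(y_j-y_i)>0$ for all unit $u$, so $y_i$ is interior to the convex hull of $\{y_j:j\in I\}$. There are finitely many sets $I$, so one $\delta$ serves for all. ∎

The next lemma supplies the clusters. Its first step is the lemma of Gale (1956), with the usual proof by the moment curve.

**Lemma A.2.** *For all integers $k,K\ge1$ there are $z_1,\ldots,z_K\in\mathbb{R}^k$ with the following property. Whenever $|J|>(K+k+1)/2$, the interior of the convex hull of $\{z_j:j\in J\}$ contains both the origin and some $z_j$ with $j\in J$. In particular,* (2) *holds.*

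**Proof.** Let $g_j=(-1)^j(1,j,\ldots,j^{k-1})'$. We first show that the origin is interior to the convex hull of $\{g_j:j\in I\}$ whenever $I\subseteq\{1,\ldots,K-1\}$ and $|I|>(K-1+k)/2$.

If it is not, there is a non-zero polynomial $f$ of degree less than $k$ with $(-1)^jf(j)\ge0$ on $I$. Suppose $I$ contains $j_0<\cdots<j_k$ of alternating parity. The divided difference

$$\sum_{l=0}^k f(j_l)\Big/\prod_{l'\ne l}(j_l-j_{l'})$$

is zero, and its terms are all non-negative or all non-positive. So $f$ has $k+1$ roots, which is impossible. Hence at most $k-1$ of the gaps between consecutive elements of $I$ are odd. The other gaps are at least 2, so $K-2\ge 2(|I|-1)-(k-1)$. This contradicts the size of $I$.

The property just proved is unaffected by multiplying the $g_j$ by positive numbers. Define $z_j=r_jg_j$ successively. Take $r_j>0$ so small that $z_j$ is interior to the convex hull of every subset of $\{z_1,\ldots,z_{j-1}\}$ whose hull has the origin in its interior. Given $J$, apply the first step to $I=J\setminus\{\max J\}$. Both the origin and $z_{\max J}$ are then interior points. ∎

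By an *$(N,a,\Delta)$-graph*, where $N\ge 2a\ge2$, we mean a loopless directed graph on $N$ vertices with two properties. Every vertex has between 1 and $\Delta$ out-neighbours, and for any two disjoint sets $A,B$ of $a$ vertices there is an arc from $A$ to $B$. Part (b) below is the depth-first search argument of Ben-Eliezer, Krivelevich and Sudakov (2012).

**Lemma A.3.** (a) *An $(N,a,\Delta)$-graph exists if*

$$\binom Na\binom{N-a}{a}\Big(1-\frac aN\Big)^{\Delta a}<1. \tag{4}$$

(b) *In such a graph, every vertex set $W$ contains a directed path with at least $|W|-2a+2$ distinct vertices.*

**Proof.** (a) Let each vertex make $\Delta$ independent uniform choices of an out-neighbour among the other vertices. The left side of (4) bounds the probability that some pair $(A,B)$ has no arc from $A$ to $B$.

(b) Partition $W$ into a set $U$ of unvisited vertices, a directed path, and a set $V$ of finished vertices, starting from $U=W$. Repeat the following step until $V=W$. If the path is empty, move a vertex of $U$ to it. Otherwise, if the last vertex of the path has an out-neighbour in $U$, append one such neighbour; if it has none, move that last vertex to $V$.

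At no time is there an arc from $V$ to $U$. Each step lowers $|U|-|V|$ by one, so at some time $|U|=|V|$. Both sets then have at most $a-1$ elements, and the path contains the rest of $W$. ∎

The following lemma is the main step.

**Lemma A.4.** *Suppose an $(N,a,\Delta)$-graph exists. Let $K\ge\Delta+1$ be an integer and put $h=(K+\Delta+1)/2$. Then, for every $d\ge1$,*

$$\kappa_d(KN)\le h\,\kappa_d(N)+(K-h)(2a+d-2). \tag{5}$$

**Proof.** Choose $x_1,\ldots,x_N$ in general position attaining $\kappa_d(N)$. Identify their indices with the vertices of the graph, and take $\delta$ from Lemma A.1. Let $F_i$ be the affine hull of $x_i$ and its out-neighbours. Its dimension $k_i$ lies between 1 and $\Delta$.

Take the $K$ points of Lemma A.2 in $\mathbb{R}^{k_i}$. Map them into $F_i$ by an affine bijection $\mathbb{R}^{k_i}\to F_i$ that sends the origin to $x_i$ and all $K$ points to within distance $\delta$ of $x_i$. Call the image the $i$th cluster. The $N$ clusters form a data set $Y$ of size $KN$.

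Let $S\subseteq Y$ be peripheral, and let $S_i$ be its part in the $i$th cluster. Choosing one point from each non-empty $S_i$ gives a peripheral collection. By Lemma A.1, at most $\kappa_d(N)$ of the $S_i$ are non-empty.

Call $i$ *heavy* if $|S_i|>h$. For heavy $i$, Lemma A.2 shows that the convex hull of $S_i$ is a neighbourhood, within $F_i$, of both $x_i$ and some point $y_i\in S_i$. An affine function on a flat with a local minimum is constant. Hence, for heavy $i$ and any affine function $f$ that is non-negative on $S$,

$$f(x_i)=0\ \text{ or }\ f(y_i)=0\quad\Longrightarrow\quad f=0\text{ on }F_i. \tag{6}$$

Suppose there are at least $2a+d-1$ heavy vertices. By Lemma A.3(b), they contain a directed path $i_0\to i_1\to\cdots\to i_d$. Since $S$ is peripheral, some non-constant affine function $f$ is non-negative on $S$ and vanishes at $y_{i_0}$.

By (6), $f$ vanishes on $F_{i_0}$, which contains $x_{i_0}$ and $x_{i_1}$. By (6) again, $f$ vanishes on $F_{i_1}$, and so on along the path. Thus $f$ vanishes at the $d+1$ affinely independent points $x_{i_0},\ldots,x_{i_d}$. It is then identically zero, a contradiction.

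So at most $2a+d-2$ vertices are heavy. Each non-empty $S_i$ has at most $h$ points, plus at most $K-h$ more if $i$ is heavy. Summing over $i$ bounds $|S|$, and hence $\kappa(Y)$, by the right side of (5). ∎

**Proof of Theorem 2.1.** (i) By Lemma A.1 we may assume general position. If $n\le2d+1$, any $\min(n,d+1)$ points are peripheral, and this number exceeds $n/2$.

If $2d+1<n\le 3d$, choose $d+1$ vertices of the convex hull and $d$ further data points. One closed side of the hyperplane through these $d$ points contains at least $(d+1)/2$ of the chosen vertices. Those vertices and the $d$ points form a peripheral set of size at least $(3d+1)/2>n/2$.

(ii) Let $a=\lceil n/360\rceil$, $N=6a$, $\Delta=29$ and $K=60$, so that $h=45$. A multinomial probability is at most one, so

$$\frac{(6a)!}{a!\,a!\,(4a)!}\le 6^a\,6^a\,(3/2)^{4a}=(182.25)^a .$$

Since $(6/5)^{29}>197$, condition (4) holds. By (2) and (5),

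$$\kappa_d(n)\le\kappa_d(360a)\le \frac{45}{2}(6a+d+1)+15(2a+d-2)=165a+\frac{75d-15}{2}.$$

Using $a\le n/360+1$, we obtain

$$\kappa_d(n)\le\frac{11n}{24}+\frac{75d+315}{2}.$$

This is at most $n/2$ when $n\ge900d+3780$, and so when $n\ge 900(d+5)$. Take a data set in general position attaining $\kappa_d(n)$. All sufficiently close data sets are in general position and, by Lemma A.1, in non-special position. ∎

**Proof of Theorem 2.2.** Let $t=\lfloor\frac12\sqrt{\log_2(n/d)}\rfloor$. If $t\le2$, the right side of (3) exceeds $n$, so assume $t\ge3$. Put

$$q=2^t,\qquad \Delta=q^2-1,\qquad K=q^3,\qquad N_s=qK^s\lceil n/(qK^t)\rceil\quad(0\le s\le t).$$

Since $n\ge2^{4t^2}d\ge qK^td$, we have $N_s/q\ge d$ and $n\le N_t\le2n$.

Take $N=N_s$ and $a=N_s/q$. The left side of (4) is at most

$$(eq)^{2a}e^{-\Delta a/q}=\exp\{a(2+2\ln q-q+1/q)\},$$

which is less than one because $q\ge8$. So Lemma A.4 applies, with $h=K(1+1/q)/2$, $K-h\le K/2$ and $2a+d-2\le3a$. Writing $\alpha_s=\kappa_d(N_s)/N_s\le1$, it gives

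$$\alpha_{s+1}\le\frac12\Big(1+\frac1q\Big)\alpha_s+\frac{3}{2q}\le\frac{\alpha_s}{2}+\frac2q\qquad(0\le s<t).$$

Hence $\alpha_t\le2^{-t}+4/q=5\cdot2^{-t}$, and $\kappa_d(n)\le\kappa_d(N_t)\le10n2^{-t}$. This proves (3). The last assertion follows from (3) and $\kappa_d(n)\ge\min(n,d+1)$. ∎

**Proof of Theorem 3.1.** By Theorem 2.2, there is an absolute integer constant $C_0$ such that some $N=C_0d$ points $x_1,\ldots,x_N$ have $\kappa\le N/8$. Take $\delta$ from Lemma A.1. Generate an observation by choosing a label $i$ uniformly from $\{1,\ldots,N\}$, and then a point uniformly from the ball of radius $\delta$ about $x_i$.

By Lemma A.1, a peripheral part of the sample uses at most $N/8$ labels. By Hoeffding's inequality, a fixed set of at most $N/8$ labels receives more than $n/2$ observations with probability at most $e^{-9n/32}$. So non-special position fails with probability at most $2^Ne^{-9n/32}$. This is at most $e^{-n/8}$ for $n\ge5N$. ∎

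**Proof of Theorem 3.2.** By affine invariance we may take the distribution to be standard normal. Changing one observation changes $\kappa(X^n)$ by at most one. By the bounded differences inequality (McDiarmid (1989)), each of the events $\kappa-E\kappa\ge n/4$ and $\kappa-E\kappa\le-n/4$ has probability at most $e^{-n/8}$. It therefore suffices to show that $E\kappa\ge3n/4$ in case (i) and $E\kappa\le n/4$ in case (ii).

(i) Let $S$ consist of those $X_i$ for which

$$\big|\,\|X_i\|^2-d\,\big|\le4\sqrt d\qquad\text{and}\qquad\|X_i-X_j\|^2>8\sqrt d\ \text{ for all } j\ne i.$$

For distinct $X_i,X_j\in S$,

$$2X_i'(X_i-X_j)=\|X_i-X_j\|^2+\|X_i\|^2-\|X_j\|^2>0,$$

so $S$ is peripheral.

By Chebyshev's inequality, the first condition fails with probability at most $1/8$. The density of $X_i-X_j$ is at most $(4\pi)^{-d/2}$, and a ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. The second condition thus fails with probability at most

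$$n(4e/\sqrt d)^{d/2}\le n(120/d)^{d/4}\le1/8.$$

Hence $E\kappa\ge E|S|\ge3n/4$.

(ii) We use the following theorem of Naszódi, Nazarov and Ryabogin (2020). There is an absolute constant $A\ge2$ such that, for every convex body $H\subset\mathbb{R}^d$ with centroid $z$ and every $\varepsilon\in(0,1/2)$, some polytope $P$ with at most $A^d\varepsilon^{-(d-1)/2}$ vertices satisfies

$$(1-\varepsilon)H+\varepsilon z\subseteq P\subseteq H. \tag{7}$$

We combine it with a union bound over short lists of observations, as in the sample compression argument of Littlestone and Warmuth (1986). Put

$$\tau=\frac1{40\sqrt d},\qquad\varepsilon=\frac{\tau}{2-\tau},\qquad M=\lfloor A^d\varepsilon^{-(d-1)/2}\rfloor,\qquad \ell=(d+1)(M+2).$$

Since $\varepsilon\ge 1/(80\sqrt d)$, we have $\ell\le(C_1d)^{d/4}$ for an absolute constant $C_1$.

*Step 1: a shell for each list.* Consider a list of $\ell$ sample indices, repetitions allowed. Let $Q$ be the convex hull of the listed points, and let $v$ be the average of the first $2(d+1)$ of them. If $\|v\|\le4\sqrt d$, define the shell of the list as

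$$D=\{x:(1-\tau)x+\tau v\in Q\}\setminus\operatorname{int}Q .$$

Otherwise let $D$ be empty.

Let $G$ be standard normal, and regard $Q$ and $v$ as fixed, with $\|v\|\le 4\sqrt d$. Since $v\in Q$, the first set in the definition of $D$ contains $Q$. Therefore

$$\Pr(G\in D)=\Pr((1-\tau)G+\tau v\in Q)-\Pr(G\in Q).$$

The Kullback–Leibler divergence of $N(\tau v,(1-\tau)^2I)$ from $N(0,I)$ is

$$\tfrac12\big[\tau^2\|v\|^2+d\{(1-\tau)^2-1-2\ln(1-\tau)\}\big]\le\tfrac12(16+3)\tau^2d,$$

where we used $-\ln(1-\tau)\le\tau+\tau^2$. Pinsker's inequality now gives $\Pr(G\in D)\le\sqrt{19}/80<1/16$.

*Step 2: peripheral sets lie in shells.* Let $S$ be a peripheral set of more than $d$ observations, all of norm at most $4\sqrt d$. Almost surely the sample is in general position, so the convex hull $H$ of $S$ is a convex body. Take $z$ and $P$ as in (7).

By Carathéodory's theorem, $z$ is a convex combination $\sum_{j=0}^d\lambda_js_j$ of points $s_j\in S$. Since $\sum_j\lceil(d+1)\lambda_j\rceil\le2(d+1)$, there are integers $b_j\ge(d+1)\lambda_j$ with sum $2(d+1)$. Begin a list with $b_j$ copies of each $s_j$. Complete it with $(d+1)M$ points of $S$ whose convex hull contains $P$, again by Carathéodory's theorem. For this list, $P\subseteq Q\subseteq H$, $\|v\|\le4\sqrt d$, and

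$$w=2v-z=\sum_{j=0}^d\Big(\frac{b_j}{d+1}-\lambda_j\Big)s_j\in Q.$$

Since $\tau=2\varepsilon/(1+\varepsilon)$, every $x\in S$ satisfies

$$(1-\tau)x+\tau v=\frac{\{(1-\varepsilon)x+\varepsilon z\}+\varepsilon w}{1+\varepsilon}\in Q.$$

Also $x$ is not interior to $H$, and so is not interior to $Q$. Thus $S\subseteq D$.

*Step 3: counting.* For each of the $n^\ell$ lists, let $B$ be the number of unlisted observations in its shell. Given the listed observations, $B$ is binomial with at most $n$ trials and success probability at most $1/16$. So $Ee^{s(B-n/16)}\le e^{ns^2/8}$ for $s>0$. By Jensen's inequality, the maximum over all lists satisfies

$$E\max B\le\frac n{16}+\inf_{s>0}\Big(\frac{\ell\ln n}{s}+\frac{ns}{8}\Big)=\frac n{16}+\sqrt{\frac{n\ell\ln n}{2}}.$$

By Markov's inequality, the expected number of observations of norm greater than $4\sqrt d$ is at most $n/16$. By Step 2 and $d\le\ell$, a peripheral set contains at most $\ell+\max B$ of the other observations. Hence

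$$E\kappa\le\frac n8+\ell+\sqrt{\frac{n\ell\ln n}{2}}.$$

This is at most $n/4$ if $n\ge3$ and $n/\ln n\ge128\ell$. Choose an absolute constant $C\ge 81$ so large that $(C/C_1)^{d/4}\ge32d\ln(Cd)$ for all $d\ge1$. Since $x/\ln x$ increases for $x\ge3$, both requirements hold for every $n\ge(Cd)^{d/4}$. ∎

**Proof of Theorem 3.3.** By affine equivariance we may take the distribution to be standard normal. By (1), every point of a data set $Z^n$ has outlyingness at most one. Suppose that, for some vector $u$ and some $c>0$,

$$u'Z_i=3c\qquad\text{and}\qquad|u'Z_j|\le c\ \text{ for all }j\ne i. \tag{8}$$

As $n\ge3$, the median of $u'Z^n$ lies in $[-c,c]$. So $u'Z_i$ deviates from the median by at least $2c$, and the other projections deviate by at most $2c$. Hence $O(Z_i,Z^n)=1$. If (8) can be satisfied for each $i$, all the points tie and $PM(Z^n)$ is their mean.

Let $W_i$ be $X_i$ with its last coordinate set to zero. For $j\ne i$, conditioning on $W_i$ gives

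$$\Pr\big(|W_i'X_j|>\|W_i\|^2/3\big)\le2Ee^{-\|W_i\|^2/18}=2(9/10)^{(d-1)/2}.$$

So, with the probability stated in the theorem, (8) holds for $X^n$ and every $i$, with $u=W_i$ and $c=\|W_i\|^2/3$. On this event $PM(X^n)$ is the sample mean.

On the same event, replace $X_n$ by $re_d$, where $e_d$ is the last coordinate vector. Since $W_i'e_d=0$, (8) still holds for each $i<n$. For large $r$ it holds for the new point as well, with $u=e_d$. The estimator is then the mean of the contaminated data, which is unbounded as $r\to\infty$. ∎
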